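# Interval data minmax regret problems on graphs of bounded width: tight exponents under the pathwidth SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Monnot and Spanjaard solve the interval data minmax regret shortest path and bipartite perfect matching problems, on graphs of treewidth $k$ and bounded degree, in time $W^{k+O(1)}$, where $W$ is the number of vertices times the largest weight. We show that, under the primal pathwidth SETH, this exponent is optimal up to an additive constant, even for planar graphs of maximum degree 3 with all interval endpoints in $\{0,1\}$. Under the same hypothesis, the optimal exponent on graphs of treewidth $k$ is $k/2\pm O(1)$ for spanning trees and $2k\pm O(1)$ for non bipartite perfect matchings. For pathwidth $k$ we also obtain an unconditional statement: up to $o(k)$, the four exponents are $\sigma k$, $\sigma k$, $\sigma k/2$ and $2\sigma k$, where $\sigma$ is the optimal exponent of satisfiability parameterized by pathwidth.

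*Key words:* Robust optimization; Interval data; Treewidth; Fine-grained complexity; Shortest path; Spanning tree; Perfect matching

## 1. Introduction

Easy network problems often become hard when each weight is only known to lie in an interval and solutions are compared by their worst regret. One way to recover tractability is to restrict the width of the network. This paper determines how much can be gained in this way for four problems: the minmax regret versions of directed shortest path (RSP), minimum spanning tree (RST), bipartite perfect matching (RBPM) and general perfect matching (RPM).

An instance is a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, admitting a feasible solution, in which each edge has an interval $[l_e,u_e]$ with nonnegative integer endpoints. A *scenario* $w$ selects a weight in every interval, and $opt(w)$ is the least weight of a feasible solution under $w$. We seek a feasible $\pi\subseteq E$ minimizing $R(\pi)=\max_w\,(w(\pi)-opt(w))$. The maximum is attained by the scenario $w_\pi$ equal to $u$ on $\pi$ and to $l$ elsewhere, so
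$$R(\pi)=u(\pi)-opt(w_\pi).\tag{1}$$
We write $u_{\max}=\max\{1,\max_e u_e\}$ and $W=n\,u_{\max}$. Arithmetic operations have unit cost.

All four problems are strongly NP-hard [2,3], and Kasperski and Zieliński recently proved inapproximability results for RST and RBPM [13]. On series-parallel graphs RSP is NP-hard but pseudopolynomial [12]. Escoffier, Monnot and Spanjaard [7, Propositions 5 and 6] extended pseudopolynomiality to RSP and RBPM on graphs of fixed treewidth $k$ and fixed degree, with running time $O(nW^{k+1})$, and conjectured that the degree bound is unnecessary. We know of no earlier result excluding even a running time $f(k)W^{O(1)}$.

Our yardstick is satisfiability. Let $\sigma\in[0,1]$ be the infimum of the $s\ge0$ such that a CNF formula $\varphi$, given with a path decomposition of width $p$ of its primal graph, can be decided in time $2^{sp}|\varphi|^{O(1)}$. The *primal pathwidth SETH* (pw-SETH) of Lampis [14] is equivalent to $\sigma=1$. It remains open after the recently announced refutation of the Exponential Time Hypothesis [15]. As advocated in [14,15], we give reductions in both directions.

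For each problem, let $e(k)$ be the infimum of the $e\ge1$ such that instances given with a path decomposition of width at most $k$ can be solved in time $O(W^e)$. Define $\gamma$ as follows.

| Problem | RST | RSP | RBPM | RPM |
|---|---|---|---|---|
| $\gamma$ | $1/2$ | $1$ | $1$ | $2$ |

We prove, without any hypothesis, that
$$\sigma\gamma k-O(1)\le e(k)\le\gamma k+2\qquad\text{and}\qquad\lim_{k\to\infty}e(k)/k=\sigma\gamma .$$
The upper bound $\gamma k+2$ holds for treewidth $k$ and arbitrary degrees, which incidentally confirms the conjecture of [7]. For RSP, RBPM and RPM, the lower bound holds on *elementary* instances: the graph is planar, has maximum degree 3, is acyclic in the case of RSP, and $u_{\max}=1$. Under pw-SETH, therefore, the exponent in [7] can be lowered by at most an additive constant.

Several tools are borrowed. Packing Boolean variables into large integers is standard in lower bounds for pseudopolynomial algorithms [1,9]. Planarization along a linear layout is used in [10], and the translation of space-bounded computations into formulas of small pathwidth comes from [11]. The closest algorithm to ours for RPM is Zenklusen's for matching interdiction [16]. It records a number for every subset of a bag, whereas we need only $2k+1$ numbers.

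Sections 2, 3 and 4 give the reductions for RSP and RBPM, for RPM, and for RST. Section 5 gives the algorithms and determines the exponents.

## 2. Lower bounds for paths and bipartite matchings

In Sections 2–4, $\varphi$ is a CNF formula with nonempty clauses, given with a path decomposition of width $p$, and $q\ge2$ is an integer. The notation $O^*$ hides a polynomial in $q$ and $|\varphi|$. An instance, together with an integer $K$, *encodes* $\varphi$ if its minmax regret is at most $K$ exactly when $\varphi$ is satisfiable.

We first turn $\varphi$ into linear equations. By inserting and repeating bags, we may assume that the bags are $X_1,\dots,X_L$ with $L\ge2$, that consecutive bags differ in at most one variable, and that each clause is assigned to its own bag containing its variables. Let $C_r$ be the clause assigned to $X_r$, if any, and put $X_{L+1}=\emptyset$.

Let $\beta=\lfloor p/q\rfloor+1$, so that $q\beta\ge p+1$. Scanning the bags greedily, give each variable $y$ a pair $(i(y),\rho(y))\in\{1,\dots,q\}\times\{0,\dots,\beta-1\}$, so that variables sharing a bag receive different pairs. Create a Boolean copy $y^r$ of each $y\in X_r$. For $1\le i\le q$, *block* $(r,i)$ is the set of copies $y^r$ with $i(y)=i$, and
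$$\delta_{r,i}=\sum_{y\in X_r\cap X_{r+1},\ i(y)=i}2^{\rho(y)}\,(y^r-y^{r+1}).\tag{2}$$
If $C_r$ exists, block $(r,0)$ consists of $|C_r|-1$ new Boolean variables. Then $\delta_{r,0}$ is the number of literals of $C_r$ satisfied by the copies $y^r$, minus 1, minus the sum of the new variables. Otherwise block $(r,0)$ is empty and $\delta_{r,0}=0$.

Binary expansions are unique, so the forms (2) all vanish exactly when the copies of each variable agree. Hence $\varphi$ is satisfiable if and only if some assignment makes every $\delta_{r,i}$ vanish, for $1\le r\le L$ and $0\le i\le q$.

These equations will be checked by requiring all solutions of an auxiliary graph to have the same cost. Call a drawing *monotone* if the vertices have distinct abscissae and each edge meets each vertical line at most once. Its *width* is the largest number of edges met by a vertical line avoiding the vertices. This is the cutwidth of the left-to-right order. Recall that an order of cutwidth $k$ yields a path decomposition of width at most $k$.

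A *test* consists of:

- a graph $H$ of maximum degree 3 with a crossing-free monotone drawing;
- Boolean variables $x_1,\dots,x_\nu$, represented from left to right by distinct vertical lines avoiding the vertices;
- edge costs $c_e(x)=b_e+\sum_j a_{ej}x_j$ with integer coefficients, where $a_{ej}=0$ unless line $j$ crosses $e$, and $b_e=0$ unless some line crosses $e$.

In a *path test*, edges are directed from left to right, and the leftmost and rightmost vertices have degree 2. A solution is a path $Q$ between these two vertices, and its cost is $c_Q(x)=\sum_{e\in Q}c_e(x)$. In a *matching test*, a solution is a perfect matching $Q$, and it pays for the edges it does **not** use: $c_Q(x)=\sum_{e\notin Q}c_e(x)$.

A test also specifies an affine function $\bar c(x)$ with integer coefficients, equal to the expectation of $c_Q(x)$ under a fixed distribution that gives every solution positive probability. An assignment $x$ is *balanced* if all solutions have the same cost, that is, if $\bar c(x)=\min_Qc_Q(x)$. Put $A=1+\sum_e|b_e|+\sum_{e,j}|a_{ej}|$.

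**Proposition 1** *Given a path (resp. matching) test of width $\omega$, one can construct in time $A\,(|H|+\nu)^{O(1)}$ an elementary instance of RSP (resp. RPM), a vertex order of cutwidth $\omega+O(1)$ and an integer $K$, such that the minmax regret is at most $K$ if and only if some assignment is balanced.*

**Proof.** We proceed in three steps: (i) we superimpose on $H$ a graph whose solutions are the assignments; (ii) we choose intervals, for the moment allowing negative endpoints; (iii) we make the instance elementary.

*Step (i).* Place $H$ in a horizontal band. For each $j$, add a vertex $g_j$ above the band and a vertex $g'_j$ below it. Join them by two parallel edges, named 0 and 1, drawn almost vertically along line $j$. This is *lens* $j$. Each of its edges crosses exactly the edges of $H$ that line $j$ crosses. We define two graphs $H^+$ and $F$.

For a path test, add a new source on the far left and a new sink on the far right. Obtain $H^+$ by joining them to the two extreme vertices of $H$ with arcs of cost 0. Direct the lenses alternately downwards and upwards, slanting them so that they run from left to right. Obtain $F$ by linking the source, lenses $1,\dots,\nu$ and the sink in series, with links that pass above or below $H$.

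For a matching test, assume that $\nu$ is even, adding an unused variable if needed. Obtain $H^+$ by adding the edges $g_{2i-1}g_{2i}$ and $g'_{2i-1}g'_{2i}$, of cost 0, outside the band. The graph $F$ consists of the lenses and of edges joining the first vertex of $H$ from the left to the second, the third to the fourth, and so on. Each of these edges rises almost vertically, passes above everything drawn so far, and descends almost vertically. Thus $F$ and $H^+$ have the same vertex set.

In both cases, each of $H^+$ and $F$ is drawn monotonically without crossings, and together they have width at most $\omega+5$. Replace every crossing between them by a short edge shared by the two crossing edges, called a *port*. Let $G$ be the resulting plane graph. The remaining pieces of edges of $H^+$ are *test edges*, and those of edges of $F$ are *choice edges*.

Each edge of $H^+$ or $F$ has become a path of odd length whose even-numbered edges are ports. Hence every solution of $H^+$ or $F$ lifts uniquely to a solution of $G$ inside the corresponding subdivision. For matchings this uses the fact that both subdivisions span $G$. A lifted path contains the ports of the edges that the path uses. A lifted matching contains the ports of the edges that the matching does not use.

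The solutions of $G$ without choice edges therefore correspond to the solutions of $H$. Those without test edges correspond to selecting one edge in each lens. Let $\pi_x$ be the solution that selects edge $x_j$ of lens $j$ in the path case, and edge $1-x_j$ in the matching case. In both cases $\pi_x$ contains the ports of edge $x_j$ and no port of edge $1-x_j$.

*Step (ii).* Suppose that line $j$ crosses an edge $e$ of $H$. Give the port where $e$ meets edge 1 of lens $j$ the interval $[0,\max\{a_{ej},0\}]$. Give the port where $e$ meets edge 0 the interval $[\min\{a_{ej},0\},0]$. All other ports get $[0,0]$. Then translate by $b_e$ the interval of one port of $e$ lying on a lens, if there is one. In scenario $w_{\pi_x}$, the ports of $e$ have total weight $c_e(x)$. In every scenario, the absolute weights of all ports sum to at most $A$.

Give each choice edge the fixed weight $5A$. The two edges of a lens are cut into equally many pieces, so $u(\pi_x)$ is an affine function of $x$ in which the coefficient of each $x_j$ has absolute value at most $A$. The same bound holds for $\bar c$. In lens $j$, take a choice edge that lies in $\pi_x$ exactly when $x_j=1$, and change its weight by at most $2A$ so that the two coefficients agree. Every choice edge now weighs at least $3A$, and there is an integer $K$ with
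$$u(\pi_x)=K+\bar c(x)\quad\text{for all }x.$$
Finally, give every test edge the interval $[0,M]$, where $M=|K|+A+u(\pi_0)+1$.

If $\pi$ contains a test edge, then scenario $u$ shows that $R(\pi)\ge M-A-u(\pi_0)>K$. Now consider $\pi_x$. In scenario $w_{\pi_x}$, a solution containing a choice edge weighs at least $2A$, whereas the lift of a solution $Q$ of $H$ weighs $c_Q(x)\le A$. By (1),
$$R(\pi_x)=K+\bar c(x)-\min_Qc_Q(x).$$
This is at most $K$ exactly when $x$ is balanced.

*Step (iii).* Each of the following operations induces a bijection between solutions that preserves regrets.

First make the endpoints nonnegative. For matchings, add $A$ to every interval. For paths, add $(j-i)A$ to the interval of an arc from the $i$th to the $j$th vertex from the left. The weights of all solutions change by the same amount.

Next, degrees are at most 3, except that vertices of $H$ may have degree 4 in the matching case. Replace each such vertex by a path of two edges with interval $[0,0]$, and attach two consecutive incident edges to each end. Planarity is preserved. Keeping the three new vertices together in the order increases the cutwidth by $O(1)$ overall.

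Last, replace each edge with interval $[l,u]$ by a path of $2u+3$ edges. Among its odd-numbered edges, $l$ receive $[1,1]$ and $u-l$ receive $[0,1]$. All its other edges receive $[0,0]$. Subdivision does not increase cutwidth. The instance is now simple and elementary, and it has $A\,(|H|+\nu)^{O(1)}$ vertices. □

A *ladder* with rungs $0,\dots,d$ consists of two paths $v_0\cdots v_d$ and $v'_0\cdots v'_d$, called the upper and lower rails, and of the rungs $v_iv'_i$. For paths, each rung will check one equation.

**Proposition 2** *For RSP and for RBPM, one can construct in time $O^*(2^{p/q})$ an elementary instance encoding $\varphi$, with a vertex order of cutwidth $q+O(1)$.*

**Proof.** For $r=1,\dots,L$, take a ladder with rungs $0,\dots,q+1$ and vertices $v_{r,i},v'_{r,i}$. Divide the horizontal axis into phases $1,\dots,L+1$. Phase $r$ contains, from left to right and successively for $i=0,\dots,q+1$,
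$$v_{r,i},\qquad\text{the lines of block }(r,i),\qquad v'_{r-1,i}.$$
Objects with indices out of range are omitted.

Ladder $r$ occupies phases $r$ and $r+1$. Draw the odd ladders in an upper strip and the even ladders in a lower strip, with horizontal rails and straight rungs. Add the arcs $v'_{r,q+1}v_{r+2,0}$, which link the ladders into two chains, and give the chains a common source and a common sink. There are no crossings. A vertical line in phase $r$ meets, for some $i$, only rungs $0,\dots,i$ of ladder $r$, rungs $i,\dots,q+1$ of ladder $r-1$, and $O(1)$ other arcs. So the width is $q+O(1)$.

For $0\le i\le q$, give rung $i$ of ladder $r$ the cost $2(q+2)\delta_{r,i}$. This rung crosses the lines of all variables of $\delta_{r,i}$. All other arcs cost 0.

A solution selects one chain and one rung in each of its ladders. Making these selections uniformly gives $\bar c=\sum_{r,i}\delta_{r,i}$. If all the $\delta_{r,i}$ vanish, the assignment is balanced. If $\delta_{r,i}\ne0$, then replacing rung $i$ by rung $q+1$ in ladder $r$ changes the cost of a path, so it is not balanced. Since $A=O^*(2^{p/q})$, Proposition 1 proves the claim for RSP.

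For RBPM, split each inner vertex $v$ of this RSP instance into $v^-$ and $v^+$, joined by an edge with interval $[0,0]$. The source keeps only its $+$ copy and the sink only its $-$ copy. An arc $vv'$ becomes the edge $v^+v'^-$, with the same interval. As the digraph is acyclic, perfect matchings correspond to source–sink paths of the same weight in every scenario. All indegrees and outdegrees were at most 2, and all degrees at most 3. So the new bipartite graph is planar with maximum degree 3, and the cutwidth grows by $O(1)$. □

## 3. Lower bound for non bipartite matchings

In Proposition 2 the rails carry no information. With triangles available, a ladder can check one equation on each rung and another on each pair of opposite rail edges. Half as many rungs then suffice.

**Proposition 3** *If $q$ is even, one can construct in time $O^*(2^{p/q})$ an elementary instance of RPM encoding $\varphi$, with a vertex order of cutwidth $q/2+O(1)$.*

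**Proof.** Let $h=q/2$. Take $L$ disjoint ladders with rungs $0,\dots,h+1$, drawn in two strips as before. Phase $r$ now contains, successively for $i=0,\dots,h+1$,
$$v_{r,i},\quad\text{the lines of block }(r,2i-1),\quad v'_{r-1,i},\quad\text{the lines of block }(r,2i).$$
The width is $h+O(1)$.

In ladder $r$, rung 0 costs $2\delta_{r,0}$. For $1\le i\le h$, rung $i$ costs $2\delta_{r,2i-1}$, and the form $2\delta_{r,2i}$ is shared between two rail edges. Its terms in block $(r,2i)$ go to $v_{r,i}v_{r,i+1}$, and its terms in block $(r+1,2i)$ go to $v'_{r,i}v'_{r,i+1}$. All other edges cost 0. Every edge crosses the lines of the variables in its cost.

Obtain $H$ by Fisher's construction [8]: replace each vertex of degree 3 by a small triangle, and each vertex of degree 2 by a short edge. Each new vertex takes one of the old incident edges, and the new edges cost 0. The drawing remains monotone and crossing-free, of width $h+O(1)$.

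At each triangle or short edge, a perfect matching omits either zero or two of the incident ladder edges. Each such pattern has a unique completion inside the gadget. So the omitted ladder edges give a bijection between the perfect matchings of $H$ and the subgraphs of the ladders with all degrees even. The cost of a matching is the total cost of that subgraph.

An even subgraph of ladder $r$ is the sum modulo 2 of a unique set of its square faces. For $0\le i\le h$, let $f_i\in\{0,1\}$ indicate the face between rungs $i$ and $i+1$. Both rail edges of this face are present exactly when $f_i=1$. For $1\le i\le h$, rung $i$ is present exactly when $f_{i-1}\neq f_i$. Half the cost of the subgraph is therefore
$$\delta_{r,0}f_0+\sum_{i=1}^h\Big(\delta_{r,2i-1}\,(f_{i-1}+f_i-2f_{i-1}f_i)+\delta_{r,2i}\,f_i\Big).\tag{3}$$
The choices in different ladders are independent, and the empty subgraph costs 0. Hence an assignment is balanced if and only if (3) vanishes on $\{0,1\}^{h+1}$ for every $r$.

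Since (3) is multilinear in $f$, this means that all its coefficients vanish. The quadratic terms give $\delta_{r,2i-1}=0$, and the linear terms then give $\delta_{r,0}=\delta_{r,2i}=0$. So the balanced assignments are exactly the solutions of our equations.

Under the uniform distribution, each ladder edge is omitted with probability $1/2$, and $\bar c=\sum_{r,i}\delta_{r,i}$. Proposition 1 completes the proof. □

## 4. Lower bound for spanning trees

Proposition 1 relies on one decision fixing the weights of many ports at once. Spanning trees can exchange edges one at a time, so a different mechanism is needed. We use the fact that the minimum of several numbers equals their average only when they all coincide. The weights must now grow with the instance: Proposition 6 below shows that RST is fixed parameter tractable in $k+u_{\max}$.

**Proposition 4** *One can construct in time $O^*(2^{p/q})$ an instance of RST encoding $\varphi$, with a path decomposition of width at most $q+4$, in which both $n$ and $u_{\max}$ are $O^*(2^{p/q})$.*

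**Proof.** We first rewrite $\varphi$ as a system of binary constraints. For $1\le i\le q$, the unknown $Y_{r,i}$ ranges over the assignments of block $(r,i)$. For $r<L$, a constraint requires $Y_{r,i}$ and $Y_{r+1,i}$ to agree on copies of the same variable. For each clause $C_r$ there is an unknown $J_r\in\{1,\dots,q\}$ and, for each $i$, a constraint stating that $J_r\ne i$ or $Y_{r,i}$ satisfies a literal of $C_r$. This system is solvable if and only if $\varphi$ is satisfiable.

Let $M=q2^\beta$, and number the values of each unknown within $\{0,\dots,M-1\}$. Consecutive bags differ in at most one variable, so each constraint allows between 1 and $M$ pairs of values.

The system has a path decomposition with bags of size at most $q+1$. Keep $Y_{r,1},\dots,Y_{r,q}$, add and remove $J_r$, and then, for each $i$ in turn, add $Y_{r+1,i}$ and remove $Y_{r,i}$.

Let $N$ be the number of constraints and $d_Y$ the number involving the unknown $Y$. Put $D=2NM+1$. The graph has a *root*, to which every other vertex is joined by its *root edge*. The other vertices are *targets* and *switches*.

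- Each unknown $Y$ is a target. Its root edge has fixed weight $d_YM$.
- For each constraint, on $Y$ and $Z$ say, and each allowed pair $(\alpha_Y,\alpha_Z)$, there is a target $z$. Its root edge has fixed weight $D-\alpha_Y-\alpha_Z$.
- Each constraint has a switch, its *hub*, joined to all its targets $z$ by edges with interval $[0,2D]$.
- For each such $z$ there is a switch $g_{z,Y}$, joined to $z$ with interval $[0,2D]$ and to $Y$ with interval $[d_Y\alpha_Y,2D]$. There is a similar switch $g_{z,Z}$.

The root edge of every switch has interval $[0,4D]$. The bounds on $n$ and $u_{\max}$ are immediate. For the decomposition, add the root to every bag. For each constraint, repeat a bag containing its unknowns while adding its hub, one target $z$ at a time, and one switch $g$ at a time. Bags then have at most $q+5$ vertices.

Call a spanning tree *canonical* if it consists of the root edges of all targets and one non-root edge at each switch. All canonical trees have the same upper weight $U$. We prove that:

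(i) some canonical tree has minimum regret;

(ii) some canonical tree $T$ has $opt(w_T)\ge ND$ if and only if the system is solvable.

By (1), the threshold $K=U-ND$ then proves the proposition.

*Proof of (i).* Let $T$ be any spanning tree, oriented towards the root. Let $a$ be the number of targets whose parent edge is not their root edge, and $b$ the number of switches whose parent edge is their root edge. Replace these $a+b$ parent edges to obtain a canonical tree $T'$. Root edges of targets weigh at most $D$, so
$$u(T)-u(T')\ge aD+2bD.$$
Only these $a+b$ edges can be heavier in $w_T$ than in $w_{T'}$. Delete them from a minimum spanning tree for $w_{T'}$. At most $a+b$ components then miss the root, and we reconnect them in scenario $w_T$.

A component containing a target can be joined to the root at cost at most $D$. Any other component is a single switch. It can be joined to the root at cost 0 unless its root edge is in $T$. That happens for at most $b$ switches, each of which can be joined to a target at cost at most $2D$. Thus $opt(w_T)\le opt(w_{T'})+aD+2bD$, and $R(T')\le R(T)$.

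*Proof of (ii).* If $T$ is canonical, the root edges of the switches have weight 0 in $w_T$. No two targets are adjacent. Hence $opt(w_T)$ is the sum, over all targets, of the weight of the lightest incident edge.

Call a target $z$ *active* if its three non-root edges lie in $T$. An active $z$ contributes $D-\alpha_Y-\alpha_Z$ to the sum, and an inactive one contributes 0. Because of the hub, each constraint has at most one active target.

An unknown $Y$ contributes at most $d_YM$. It also contributes at most $d_Y\alpha_Y$ for every active $z$ involving it, since the edge from $g_{z,Y}$ to $Y$ is then outside $T$.

If some constraint has no active target, the sum is at most $(N-1)D+2NM<ND$. Otherwise the active targets propose $d_Y$ values $\alpha_Y^1,\dots,\alpha_Y^{d_Y}$ for each unknown $Y$, and
$$opt(w_T)\le ND-\sum_Y\Big(\sum_j\alpha^j_Y-d_Y\min_j\alpha_Y^j\Big).$$
So $opt(w_T)\ge ND$ forces all proposals for each unknown to agree, and they solve the system.

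Conversely, given a solution, activate the corresponding targets, and let every remaining switch select its edge to an unknown. Each $Y$ then contributes $d_Y$ times its value, and the sum is exactly $ND$. □

## 5. Upper bounds and optimal exponents

Following the dual approach of [7], we search simultaneously for $\pi$ and for a certificate of the value $opt(w_\pi)$. For RPM we need a dual solution that interacts well with separators.

We start from the theorem of Cunningham and Marsh [5]. For integer weights $w'$, the maximum weight of a matching equals the minimum of $\sum_vy_v+\sum_S\zeta_S(|S|-1)/2$. The minimum is over nonnegative integers $y_v$ and $\zeta_S$, with $S\subseteq V$ of odd size at least 3, such that $\sum_{v\in e}y_v+\sum_{S\supseteq e}\zeta_S\ge w'(e)$ for every edge $e$.

**Proposition 5** *Let $w$ be an integer scenario of an RPM instance. There are a laminar family $\mathcal L$ of odd vertex sets, containing all singletons, and half-integers $z_S$ ($S\in\mathcal L$), nonnegative when $|S|>1$, such that:*

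*(a) $\sum_{S:|S\cap e|=1}z_S\le w(e)$ for every edge $e$, and $\sum_Sz_S=opt(w)$;*

*(b) $\sum_{S\ni v}|z_S|\le3W$ for every vertex $v$;*

*(c) if $S'\subset S$ are in $\mathcal L$, every component of $G[S\setminus S']$ has even size.*

**Proof.** Let $D=W+1$ and $w'=D-w$. Every maximum weight matching for $w'$ is perfect and has weight $nD/2-opt(w)$. Among the finitely many optimal integer pairs $(y,\zeta)$, choose one maximizing $\sum y_v$ and, subject to this, $\sum\zeta_S|S|^2$. Let $\mathcal L$ consist of the support of $\zeta$ and all singletons. In the exchanges below, changes of $\zeta$ on singletons are ignored, since singletons contain no edge and have zero cost.

Suppose that $S,S'\in\mathcal L$ intersect and are not nested. If $|S\cap S'|$ is odd, subtract 1 from $\zeta_S$ and $\zeta_{S'}$, and add 1 to $\zeta_{S\cap S'}$ and $\zeta_{S\cup S'}$. This preserves feasibility, the objective and $y$, and it increases the second criterion, a contradiction.

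The two remaining cases are handled together. If $S,S'$ intersect, are not nested and $|S\cap S'|$ is even, put $P=S\setminus S'$ and $P'=S'\setminus S$. If instead $S'\subset S$ violate (c), let $P$ be an odd component of $G[S\setminus S']$ and $P'$ the rest of $S\setminus S'$. In both cases $P$ and $P'$ are odd and $I=S\cap S'$ is nonempty.

Subtract 1 from $\zeta_S$ and $\zeta_{S'}$, and add 1 to $\zeta_P$, to $\zeta_{P'}$ and to $y_v$ for each $v\in I$. The objective is unchanged, because $|S|+|S'|=|P|+|P'|+2|I|$. The constraint of an edge with $j\ge1$ ends in $I$ loses at most $j$ and gains $j$. The constraint of an edge with no end in $I$ loses 1 only if the edge lies in $P$ or in $P'$, and then it also gains 1. So feasibility is preserved while $\sum y_v$ increases, a contradiction. Thus $\mathcal L$ is laminar and satisfies (c).

Set $z_S=\zeta_S/2$ for $|S|>1$, and $z_{\{v\}}=D/2-y_v-\frac12\sum_{S\ni v}\zeta_S$. Substitution gives (a). By complementary slackness, the edges of an optimal matching are tight, and each set in the support of $\zeta$ contains one of them. The matching edge at $v$ gives $y_v\le D$. A matching edge inside the smallest support set containing $v$, if there is such a set, gives $\sum_{S\ni v}\zeta_S\le D$. Hence $\sum_{S\ni v}|z_S|\le3D/2\le3W$. □

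**Proposition 6** *Given a tree decomposition of width $k$, RSP and RBPM can be solved in time $k^{O(k)}nW^{k+1}$, RPM in time $k^{O(k)}nW^{2k+1}$, and RST in time $k^{O(k)}n\tau^k$, where $\tau=O(\sqrt{kW})$ is the number of distinct interval endpoints.*

**Proof.** The bound on $\tau$ follows from $\tau\le2m=O(kn)$ and $\tau\le u_{\max}+1$.

We use a nice tree decomposition with $O(kn)$ nodes and empty root and leaf bags. Each inner node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with identical bags, and each edge is introduced once [6, Chapter 7]. Let $B_t$ be the bag of node $t$. Let $V_t$ be the set of vertices forgotten, and $E_t$ the set of edges introduced, in the subtree of $t$.

A *certificate* gives each node a label, subject to rules relating a node to its children. Each forget node earns a *gain* determined by these labels. The weight $w(e)$ appears only in the rule of the node introducing $e$. For each problem we give rules such that the largest total gain is $opt(w)$, whenever all weights are interval endpoints.

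By (1), it then suffices to minimize $u(\pi)$ minus the total gain, over all feasible $\pi$ and all certificates for $w_\pi$. This is a bottom-up dynamic program. It decides whether $e\in\pi$, and so learns $w_\pi(e)$, at the node introducing $e$. Feasibility of $\pi$ is tracked by the usual $k^{O(k)}$ states, recording degrees and connectivity within the bag. In all cases below, the label of the largest bag in a transition determines the other labels up to $2^{O(k)}$ choices. So the running time is $k^{O(k)}n$ times the number of labels.

*Paths and bipartite matchings.* A label gives each vertex of the bag an integer potential $y_v\in[-W,W]$, and adjacent labels agree on common vertices. For RSP, an arc $vv'$ requires $y_{v'}-y_v\le w(vv')$. Forgetting the sink gains its potential, forgetting the source loses its potential, and other gains are 0. Distances from the source, truncated at $W$, form an optimal certificate.

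For RBPM, an edge $vv'$ requires $y_v+y_{v'}\le w(vv')$, and forgetting $v$ gains $y_v$. This is the assignment dual, which has an optimal integer solution in the stated range [7, proof of Proposition 6]. In both cases there are at most $(2W+1)^{k+1}$ labels.

*Spanning trees.* A label gives each pair of distinct vertices of the bag a value $d(v,v')$ among the $\tau$ endpoints, such that $d(v,v'')\le\max\{d(v,v'),d(v',v'')\}$. Such an ultrametric is determined by a minimum spanning tree of the bag with its weights. It therefore takes at most $k$ values, and there are $k^{O(k)}\tau^k$ labels. Adjacent labels agree on common pairs, and an edge $e$ requires $d(e)\le w(e)$. Forgetting $v$ at node $t$ gains $\min_{v'\in B_t}d(v,v')$, or 0 if $B_t$ is empty.

To bound the total gain, take a minimum spanning tree for $w$ and process the forget nodes bottom-up. We maintain a tree on the unprocessed vertices whose edges are pairs sharing a bag. When $v$ is forgotten at $t$, all its current neighbors lie in $B_t$. Unless $v$ is the last vertex, whose gain is 0, contract it into its $d$-nearest neighbor $v^*$. Every other edge $vv'$ becomes $v^*v'$, and $d(v^*,v')\le d(v,v')$. So the $d$-weight of the tree drops by at least the gain, and the total gain is at most $opt(w)$.

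For equality, let $d(v,v')$ be the least threshold at which $v$ and $v'$ are connected in $G$ by edges of weight at most that threshold. The pairs attaining the gains join each vertex but the last to a later one, so they form a spanning tree of the complete graph on $V$. That graph under $d$, and $G$ under $w$, have the same components at every threshold, hence the same minimum spanning tree weight. The total gain is thus at least $opt(w)$.

*General matchings.* A label is a laminar family of nonempty subsets of $B_t$ containing all singletons. Each member $T$ carries a half-integer $z(T)\in[-3W,3W]$ and a bit $o(T)$. We require $z(T)\ge0$ if $|T|>1$, and $o(T)=0$ if $|T|=1$. The family has at most $2k+1$ members, so there are $k^{O(k)}W^{2k+1}$ labels.

To *delete* $v$ from a label, discard $\{v\}$, remove $v$ from the other members, and merge members that become equal by adding their weights. Merged members must have equal bits. The rules are:

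- *Introduce $v$.* The child's label is obtained from the parent's by deleting $v$.
- *Introduce $e$.* The labels are equal, and $\sum_{T:|T\cap e|=1}z(T)\le w(e)$.
- *Forget $v$.* The parent's label is obtained from the child's by flipping the bits of the members containing $v$ and deleting $v$. The gain is the child's $z(\{v\})$.
- *Join.* The three families and their weights are equal. Each bit of the parent is the sum modulo 2 of the corresponding bits of the children.

Let $g_t$ be the total gain in the subtree of $t$. We claim that, for every $X\subseteq B_t$ and every matching $Q\subseteq E_t$ covering exactly $V_t\cup X$,
$$w(Q)\ge g_t+\sum_Tz(T)\,\big((|T\cap X|+o(T))\bmod2\big).\tag{4}$$
This holds at the leaves. When a vertex is introduced, it lies outside $X$, and (4) is the child's inequality for $X$. When $v$ is forgotten, (4) is the child's inequality for $X\cup\{v\}$. When an introduced edge $e$ is added to $Q$, the right side grows by at most $\sum_{T:|T\cap e|=1}z(T)\le w(e)$. At a join, $Q$ splits into two matchings covering disjoint parts of $X$. The terms of singletons add exactly, and the others are subadditive because their weights are nonnegative. This proves (4). At the root, it shows that the total gain is at most $opt(w)$.

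For equality, take $\mathcal L$ and $z$ from Proposition 5. Label $t$ with the nonempty traces $T=S\cap B_t$, for $S\in\mathcal L$. Let $z(T)$ be the sum of the $z_S$ with trace $T$, and let $o(T)=|S\cap V_t|\bmod2$ for any such $S$.

This bit is well defined. Two sets with the same nonempty trace are nested, say $S'\subset S$, and $S\setminus S'$ avoids $B_t$. Since $B_t$ separates $V_t$ from the remaining vertices, $(S\setminus S')\cap V_t$ is a union of components of $G[S\setminus S']$. It has even size by (c). Taking $S=\{v\}$ shows that singletons have bit 0. The range condition follows from (b), the edge rule from (a), and the other rules from the definitions.

Each singleton of $\mathcal L$ contributes its weight to exactly one gain. Every other $S$ has $z_S\ge0$ and contributes to at least one gain, namely at the parent of a highest node whose bag meets $S$. The total gain is therefore at least $\sum_Sz_S=opt(w)$. □

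We can now compare the four problems with satisfiability.

**Proposition 7** *There is an absolute constant $c$ such that each of RST, RSP, RBPM and RPM satisfies*
$$\sigma\gamma(k-c)\le e(k)\le\gamma k+2\quad\text{for all }k\ge1,\qquad\text{and}\qquad\lim_{k\to\infty}e(k)/k=\sigma\gamma.$$
*For RSP, RBPM and RPM, the lower bound also holds for algorithms that only handle elementary instances.*

**Proof.** The upper bound is Proposition 6.

For the lower bound, let $c$ be an integer exceeding the additive constants in Propositions 2–4, and fix $k\ge c+2$. Take $q=2(k-c)$ for RPM and $q=k-c$ otherwise. In each case we encode $\varphi$ by an instance with a path decomposition of width at most $k$. Both $W$ and the construction time are at most $2^{p/(\gamma(k-c))}|\varphi|^{O(1)}$. An $O(W^e)$ algorithm with $e\ge1$ thus gives $\sigma\le e/(\gamma(k-c))$. Increasing $c$ by 2 covers the smaller values of $k$.

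It remains to show that $\limsup e(k)/k\le\sigma\gamma$. Fix $k$, an instance and a threshold $K$. Constants below are independent of $k$ unless written $O_k$.

A nice path decomposition has no join nodes. So we can run the dynamic program nondeterministically, keeping one state, one label and the current objective value. We guess and check each transition, and accept if the final value is at most $K$.

Apart from $O_k(1)$ bits, a label consists of at most $k+1$ numbers with $O(W)$ possible values for RSP and RBPM, and at most $2k+1$ such numbers for RPM. For RST it consists of at most $k$ indices with $\tau$ possible values. A transition only creates, discards, merges or splits these numbers, which can be done in place, one at a time. Hence
$$\mu=\gamma k\log_2W+O(\log W)+O_k(1)$$
bits of memory suffice.

As in [11], we encode this computation by a formula. Write it as a straight-line program on $\mu$ one-bit registers, in which an instruction guesses a bit, applies a Boolean gate to at most two registers, or requires a register to equal 1. Branches and table look-ups are handled by running through all cases, so the length is $O_k(1)\,W^{O(1)}$.

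Create one variable for each value written to a register, and express each instruction by $O(1)$ clauses. For each instruction, form a bag from the variables currently held in the registers and the variable being written. This is a path decomposition of width at most $\mu$, and the formula is satisfiable exactly when the minmax regret is at most $K$.

For any $\varepsilon>0$, the formula can be decided in time $O_k(W^{(\sigma+\varepsilon)\gamma k+c_\varepsilon})$, where $c_\varepsilon$ does not depend on $k$. Binary search on $K$, followed by fixing the guessed bits one by one, yields an optimal solution with a further factor $O_k(1)\,W^{O(1)}$. Hence $\limsup e(k)/k\le(\sigma+\varepsilon)\gamma$ for every $\varepsilon>0$. □

In particular, for any one of the four problems, $e(k)=\gamma k\pm O(1)$ if and only if pw-SETH holds. A path decomposition is a tree decomposition, so under pw-SETH the exponents in Proposition 6 are also optimal for treewidth, up to an additive constant.

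A weaker assumption already excludes a running time $f(k)W^{O(1)}$. List coloring parameterized by pathwidth is XNLP-complete [4]. Writing colors with $\lambda$ bits turns an instance of pathwidth $\kappa$ into a CNF formula of polynomial size and pathwidth less than $(\kappa+1)\lambda$. With $q=2(\kappa+1)$, Propositions 2–4 run in polynomial time. So all four problems, with unary weights and parameterized by pathwidth, are XNLP-hard under fpt-reductions, and hence W[$t$]-hard for every $t$.

We have not optimized the additive constants, and the exact exponent for a given small width remains open. We also do not know whether the lower bound for RST holds on planar graphs.
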